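# Tight bounds on the number of rounds in mini-batch stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With $T$ stochastic gradients, SGD reaches the optimal error $O(1/\sqrt T)$ on Lipschitz convex functions and $O(1/T)$ on strongly convex ones, in $T$ sequential steps. We ask how few rounds of mini-batches can achieve these rates in dimension $d$. The best known algorithms use $\tilde O((dT)^{1/3})$ rounds, while known lower bounds stop at $\sqrt d$. We prove that the answer is $\tilde\Theta(\min\{T,(dT)^{1/3}\})$ for all $d\ge T$, under conditionally unbiased noise of bounded variance. In particular, $\tilde\Omega(d^{2/3})$ rounds can be necessary. The same formula holds for $d\ge T^{4/3}$ if the noise is almost surely bounded or the oracle is stationary, and for $d\ge T^{3/2}$ if both hold. The lower bound applies to every randomized algorithm and extends to larger sample budgets.

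## 1 Introduction

The number of samples needed by stochastic gradient descent (SGD) is well understood. On non-smooth Lipschitz functions its error after $T$ steps is $O(1/\sqrt T)$. Under strong convexity the error is $O(1/T)$, and Harvey, Liaw and Randhawa [15] show that a simple weighted average attains this rate with high probability. Neither rate can be improved [2, 20].

These guarantees use one sample at a time. In practice, gradients are computed in parallel mini-batches, and the number of rounds governs the running time. How large can the batches be before the optimal rate is lost? Equivalently, how many rounds does a sample-optimal algorithm need?

The answer has been known only in very high dimension. Bubeck et al. [7] showed that batching does not help when $d\gtrsim T^2$. For smaller $d$ they gave an algorithm with $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds for error $\varepsilon$, and conjectured that it is optimal. Carmon et al. [8] attained the same number of rounds with $\tilde O(\varepsilon^{-2})$ stochastic gradients. At $\varepsilon=1/\sqrt T$ this is $\tilde O((dT)^{1/3})$ rounds. To our knowledge, no lower bound for randomized algorithms has passed $\sqrt d$.

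**Main theoretical results.** We prove that $(dT)^{1/3}$ is the right answer, up to logarithmic factors, well below $d=T^2$. The range depends on what is assumed about the noise.

| Oracle | $\tilde\Theta(\min\{T,(dT)^{1/3}\})$ holds for | Rounds at the end of the range |
|---|---|---|
| finite variance | $d\ge T$ | $d^{2/3}$ |
| bounded noise, as in [15] | $d\ge T^{4/3}$ | $d^{7/12}$ |
| stationary, finite variance, as in [8] | $d\ge T^{4/3}$ | $d^{7/12}$ |
| stationary, bounded noise | $d\ge T^{3/2}$ | $d^{5/9}$ |
| *previously, in each class* [7] | $d\ge T^2$ | $d^{1/2}$ |

In these ranges, the largest average batch size compatible with the optimal rate is $\tilde\Theta(\max\{1,(T^2/d)^{1/3}\})$, with or without strong convexity. We also give a short proof of the upper bound that covers all four classes.

**The idea.** Lower bounds for parallel optimization hide a chain of random directions, of which each round reveals one. A "wall" stops the algorithm from exposing many directions at once through large random queries. The wall in [7] reveals nothing about the hidden directions, and that construction stops at $\sqrt d$ rounds.

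We use a tighter wall, essentially the distance to a cone of monotone combinations of the hidden directions. Its gradient does depend on the hidden directions, but only by $\tilde O(1/\sqrt d)$ in norm. An unbiased oracle can omit so small a term on almost every call and compensate with a rare correction.

**Scope.** We prove no matching upper bound below the ranges in the table. The conjecture of [7] concerns exact gradients and any polynomial number of calls, and we do not settle it in that form. Our oracles return only gradients, and their answers need not be gradients of convex sample losses.

### 1.1 Related Work

The $O(1/T)$ rate under strong convexity is proved in expectation in [16, 18, 23]. For smooth objectives, Dekel et al. [10] showed that large mini-batches preserve the optimal rate. For non-smooth objectives, Duchi, Bartlett and Wainwright [12] used randomized smoothing to obtain $O(d^{1/4}/\varepsilon)$ rounds. The bound $\tilde O(d^{1/3}\varepsilon^{-2/3})$ is from [7, 8], and its computational depth was improved in [17].

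**Lower bounds on rounds.** Nemirovski [19] introduced the hidden-chain construction, which works for about $d^{1/3}$ rounds; see also [4, 11, 24]. The wall function of [7] extends it to about $\sqrt d$ rounds. Nie, Shyam and Bullins [22] treat $\ell_p$ geometries, with lower bounds valid for every local oracle. The expression $\min\{\varepsilon^{-2},d^{1/3}\varepsilon^{-2/3}\}$ is sometimes quoted as a known lower bound [1, §9.4], but [7] proves it only for $\varepsilon\gtrsim d^{-1/4}$.

**Borrowed ideas.** The chain comes from [19] and the use of a wall from [7]. Hiding information behind a rare, rescaled answer is the device of Arjevani et al. [3], who apply it to the next link of a chain in order to bound the number of samples. Our new ingredients are the monotone-cone wall, the bound on what it reveals, and the oracles that conceal this. Our algorithm combines the Gaussian reweighting of [7, 8], queries near the running average [9, 21], and the classical Krasnosel'skii halving step.

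## 2 Preliminaries

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz in the Euclidean norm. The set $\mathcal X$ is closed and convex, $\Pi_{\mathcal X}$ is the projection onto it, and $x^*$ minimizes $f$ over $\mathcal X$. The *error* of $x$ is $f(x)-f(x^*)$.

A call to the oracle at $x\in\mathbb R^d$ returns $\hat g=g-\hat z$. Here $g\in\partial f(x)$, and $\hat z$ has mean zero given $x$ and the past. The noise has *finite variance* if the conditional expectation of $\|\hat z\|^2$ is at most $1$. It is *bounded* if $\|\hat z\|\le1$ almost surely.

The oracle handles calls one at a time and cannot look ahead. A *general* oracle may use earlier calls and the round number. A *stationary* oracle uses only $x$ and a fresh i.i.d. seed. We attach an exponent $\gamma$ to each class:

| | finite variance | bounded |
|---|---|---|
| general | $\gamma=2$ | $\gamma=1$ |
| stationary | $\gamma=1$ | $\gamma=2/3$ |

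A *$(K,T)$-algorithm* is a randomized algorithm that makes at most $T$ calls in at most $K$ rounds and outputs a point of $\mathcal X$. It chooses all query points of a round before seeing any answer from that round. Its computation is unrestricted.

Our upper bound uses the following method.

> **Algorithm 1.** Input: $T$, $R$ and $x_0\in\mathcal X$.
>
> Set $\tau=(dT)^{-1/3}$, $\sigma=R\tau^{3/2}$, $\eta=R/\sqrt T$, $s=0$ and $w=z=x_0$. While $s<T$:
>
> 1. Let $n=\min\{\max\{1,\lfloor\tau s\rfloor\},\,T-s\}$ and $q(y)=\frac{sz+ny}{s+n}$.
> 2. Draw independent $\xi_1,\dots,\xi_n\sim N(0,I)$. In one round, obtain answers $\hat g_i$ at the points $q(w)+\sigma\xi_i$.
> 3. Set $y_1=w$. For $i=1,2,\dots$, compute
> $$a_i=\frac{q(y_i)-q(w)}{\sigma},\qquad \tilde g_i=e^{\langle\xi_i,a_i\rangle-\|a_i\|^2/2}\,\hat g_i,\qquad y_{i+1}=\Pi_{\mathcal X}(y_i-\eta\tilde g_i).$$
> Stop at the first $i$ with $i=n$ or $\|y_{i+1}-w\|>R\sqrt\tau$, and call this index $m$.
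> 4. Update $z\leftarrow\frac{sz+y_1+\dots+y_m}{s+m}$, then $w\leftarrow\frac{w+y_{m+1}}2$ and $s\leftarrow s+m$.
>
> Return $z$.

### 2.1 Probability tools

We need two standard facts. The second follows by completing the square.

**Lemma 2.1** ([5, Lemma 2.2]). *If $u$ is uniform on the unit sphere of $\mathbb R^m$, then $\Pr[\,|\langle u,y\rangle|>r\|y\|\,]\le2e^{-mr^2/2}$ for all $y\in\mathbb R^m$ and $r>0$.*

**Lemma 2.2.** *Let $\xi\sim N(0,I)$ and $\Lambda=e^{\langle\xi,a\rangle-\|a\|^2/2}$. Then $\mathbb E\Lambda^2=e^{\|a\|^2}$, and $\mathbb E[\Lambda\,\phi(\xi)]=\mathbb E\,\phi(\xi+a)$ for every bounded measurable $\phi$.*

## 3 Main results

Our main result bounds the number of rounds for every sample budget. It is proved in Section 4.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal X$ be the unit ball of $\mathbb R^d$, let $T\ge1$ and $\varepsilon\in(0,1]$, and fix one of the four oracle classes. Put*
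$$N=\max\big\{1,\ (T\varepsilon^\gamma)^{2/(2+\gamma)}\big\}.$$
*Suppose a $(K,T)$-algorithm has error at most $\varepsilon$ with probability at least $1/2$, for every $f$ and every oracle in the class. Then*
$$K+1\ \ge\ \frac{c}{\ln(8dT)}\,\min\left\{\frac1{\varepsilon^2},\ \Big(\frac d{\varepsilon^2}\Big)^{1/3},\ \sqrt d+\Big(\frac{d^2}N\Big)^{1/3}\right\}.$$

For $\varepsilon\ge d^{-1/2}$, the third term is at least the second whenever $T\le\varepsilon^2d^{1+\gamma/2}$. So the bound $\min\{\varepsilon^{-2},d^{1/3}\varepsilon^{-2/3}\}$ can persist even with polynomially more samples than SGD needs.

The upper bound holds in all four classes. For stationary oracles it is known from [8], up to logarithmic factors. It is proved in Section 5.

**Theorem 3.2.** *Let $T\ge2$ and $\mathbb E\|x_0-x^*\|^2\le R^2$. With any finite-variance oracle, Algorithm 1 has expected error at most $5R/\sqrt T$. In expectation it uses at most $21T$ calls and $O(\min\{T,(dT)^{1/3}\log T\})$ rounds.*

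Together these answer the question in the introduction. The deduction is in Appendix B.

**Corollary 3.3.** *Fix an oracle class, $C\ge1$ and $T\ge2$. Suppose a $(K,T)$-algorithm guarantees, with probability at least $1/2$, either*

*(a) error $C/\sqrt T$ for every $f$ on the unit ball, or*

*(b) error $C/(\mu T)$ whenever $\mathcal X$ is a ball and $f$ is $\mu$-strongly convex on $\mathcal X$.*

*If $d\ge T^{4/(2+\gamma)}$, then*
$$K+1=\Omega\left(\frac{\min\{T,(dT)^{1/3}\}}{C^2\log(dT)}\right).$$
*If $\gamma=2$ and $d\le T$, then $K+1=\Omega\big(d^{2/3}/(C^2\log(dT))\big)$.*

*Conversely, for every $d$, both guarantees are achievable with an absolute constant $C$, using $O(T)$ calls and $O(\min\{T,(dT)^{1/3}\log T\})$ rounds.*

**Remark 3.4.** Theorem 3.1 also holds, with $N=(\varepsilon/\delta)^2$, for deterministic, round-dependent oracles whose answers lie within $\delta\le\varepsilon$ of a subgradient. Hence the bound conjectured in [7] holds for *any* polynomial number of calls if gradients have error $d^{-1/2}$ and $\varepsilon\ge d^{-1/2}$.

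## 4 Proof of the lower bound

**Parameters.** Let $\Phi$ be the minimum in Theorem 3.1 and let $\ell=\ln(8dT)$. Put $k=\lfloor c_0\Phi/\ell\rfloor$ for a small absolute constant $c_0$. We may assume $k\ge1$, and it suffices to show that every algorithm with $K\le k/2$ fails. Set
$$t=\sqrt{32\ell/d},\qquad n=\lceil16\ell N\rceil,\qquad h=\lceil k/n\rceil,\qquad \nu=\min\{n,k\},$$
$$\lambda=6\varepsilon\sqrt k,\qquad M=\lambda(1+26kt),\qquad b=\varepsilon/\sqrt N.$$
The following is checked in Appendix A.

**Claim 4.1.** *If $c_0$ is small enough, then $M\le\frac12$, $\ Mt\sqrt\nu\le\varepsilon$ and $kt^2\le1$. In particular $k\le d/2$.*

**The chain.** Let $u_1,\dots,u_k$ be uniformly random orthonormal vectors in $\mathbb R^d$. Define
$$P(x)=\max_{1\le i\le k}\Big\{6\varepsilon-\lambda\langle u_i,x\rangle-\frac{i\varepsilon}k\Big\},$$
and let $i(x)$ be the smallest maximizing index.

**The wall.** Write $\tilde x=(x,\varepsilon/M)\in\mathbb R^{d+1}$, and $Uc=(\sum_ic_iu_i,\,0)$ for $c\in\mathbb R^k$. Split $1,\dots,k$ into consecutive blocks of length $h$, the last possibly shorter. We charge a toll at the first index of each block:
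$$\Gamma(c)=t\sqrt h\,(c_1+c_{h+1}+c_{2h+1}+\cdots).$$
For $0\le j\le k$, let
$$\mathcal C_j=\{c:\ c_1\ge\dots\ge c_k\ge0,\ \ c_i=0\text{ for }i>j\},\qquad W_j(x)=\min_{c\in\mathcal C_j}\ \|\tilde x-Uc\|+\Gamma(c).$$
The last coordinate of $\tilde x$ makes this objective smooth and strictly convex in $c$. Let $c^j$ be its minimizer and $v_j$ the unit vector along $\tilde x-Uc^j$. Let $\bar v_j$ consist of the first $d$ coordinates of $v_j$.

Let $\rho_j$ be the distance from $\tilde x$ to the span of $(u_1,0),\dots,(u_j,0)$. Both $W_j$ and $\rho_j$ are non-increasing in $j$, and $W_j\ge\rho_j>0$. We omit the argument $x$ when it is clear.

**The function.** We join the chain and the wall by a smoothed maximum, so that a small change in the wall cannot switch the gradient abruptly. With $\kappa(\theta)=1-\theta/2-\theta^2/2$, define
$$f(x)=\max_{0\le\theta\le1}\ \big\{\theta P(x)+\kappa(\theta)\,MW_k(x)\big\}.$$
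For $0\le j\le k$, let $\theta_j$ be $\frac{P}{MW_j}-\frac12$ clipped to $[0,1]$. Then $\theta_k$ attains the maximum above. Put
$$G_j=-\theta_j\lambda u_{i(x)}+\kappa(\theta_j)M\bar v_j,\qquad S_j=32M^2\sum_{l=1}^j\frac{W_{l-1}-W_l}{\rho_l}.$$
The vector $G_j$ is the gradient obtained when the wall uses only $j$ directions. The number $S_j$ is non-decreasing in $j$ and depends only on $x$ and $u_1,\dots,u_j$.

Call $x$ *$J$-generic* if
$$|\langle u_{i+1}+\dots+u_j,\,x\rangle|\le t\sqrt{j-i}\;\rho_k(x)\qquad\text{for all }J\le i<j\le k.$$
A $J$-generic point is also $J'$-generic for every $J'\ge J$.

We need four lemmas. The first is proved in Appendix A and the others in Section 4.1.

**Lemma 4.2.** *Condition on $u_1,\dots,u_J$. Any fixed $x$ is $J$-generic with probability at least $1-1/(128T^2)$.*

**Lemma 4.3.** *The function $f$ is convex and $1$-Lipschitz, and $G_k(x)\in\partial f(x)$. Every $(k-1)$-generic point has error greater than $\varepsilon$.*

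**Lemma 4.4.** *For every $x$ and $j$, $\ \|G_k-G_j\|^2\le S_k-S_j$.*

**Lemma 4.5.** *Let $x$ be $J$-generic. Then:*

*(a) $S_k-S_J\le b^2$.*

*(b) $S_j=S_k$ whenever $J+h-1\le j\le k$.*

*(c) For $J<j\le k$, none of $G_0,\dots,G_k$ changes if the maximum defining $P$ and $i(x)$ is restricted to $i\le j$.*

**Proof** (of Theorem 3.1).

*The oracle.* Let $p=b^\gamma\le1$. Put $\beta=\sqrt p$ for finite variance and $\beta=p$ for bounded noise. By the choice of $\gamma$,
$$\beta=b\ \text{ in the general classes},\qquad b^2/\beta^2=p\ \text{ in the stationary classes}.$$
On a call at $x$, the oracle picks an index $a$ with $S_k-S_a\le\beta^2$. It then draws a fresh $B\sim\mathrm{Bernoulli}(p)$ and returns
$$G_a+\frac Bp\,(G_k-G_a).\tag{1}$$
The mean of (1) is $G_k\in\partial f(x)$. By Lemma 4.4, the noise has second moment at most $\beta^2/p$ and norm at most $\beta/p$. So it meets the requirement of the class.

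To choose $a$ we use a counter $J$, initially $0$ and capped at $k$. It increases by $1$ in each round, just after the query points are chosen. It also increases by $h-1$ at each call that raises an *alarm*. In the following rules, $J$ is its value before the call.

- A *general* oracle takes $a=J$ if $S_k-S_J\le\beta^2$, and $a=k$ otherwise. The call raises an alarm if $B=1$.
- A *stationary* oracle draws a fresh uniform $\omega\in[0,\beta^2)$. It takes the least $a$ for which the grid $\omega+\beta^2\mathbb Z$ misses $(S_a,S_k]$, which forces $S_k-S_a<\beta^2$. The call raises an alarm if $B=1$ or the grid meets $(S_J,S_J+b^2]$. Here the counter and the alarms are used only in the analysis.

*A simulation.* We run the algorithm against a simulator that uses the same random seeds but reads only $u_1,\dots,u_J$. On each call, the simulator tests for an alarm and updates the counter from $J$ to $J'$. It then follows the oracle's rule with $J'$ as the last index. That is, it uses $G_{J'}$ and $S_{J'}$ in place of $G_k$ and $S_k$, chooses $a\le J'$, and restricts the maximum in $P$ to $i\le J'$.

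The simulator reads the vectors in order. Each decision to read another depends only on those already read and on independent randomness. So, given its history, the unread vectors are uniformly random orthonormal vectors in the orthogonal complement of those already read.

Let $\mathcal E$ be the event that every query point of the simulation, and its output, is $J_0$-generic, where $J_0$ is the counter when that point was chosen. Lemma 4.2 and a union bound over at most $T+1$ points give $\Pr[\mathcal E]\ge63/64$.

*On $\mathcal E$, the simulation agrees with the real run.* We use induction over the calls. If $J'=k$, the two rules are identical. Otherwise $J_0<J\le J'$, so restricting $P$ has no effect, by Lemma 4.5(c). The point is also $J$-generic. There are two cases.

- With an alarm, $J'=J+h-1$. Lemmas 4.5(b) and 4.4 give $S_{J'}=S_k$ and $G_{J'}=G_k$. Both runs choose the same $a$, which in the general case is $J$ by Lemma 4.5(a). The answers agree.
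- Without an alarm, $B=0$ and the answer is $G_a$. By Lemma 4.5(a), $S_k\le S_J+b^2$. In the general case both runs choose $a=J$. In the stationary case the grid misses $(S_J,S_k]$, so both choose the same $a\le J$.

*Counting alarms.* Given the past, each simulated call raises an alarm with probability at most $2p$. The expected number of alarms is therefore at most
$$2Tb^\gamma=2T\varepsilon^\gamma N^{-\gamma/2}\le2N\le n/8.$$
With probability at least $3/4$ there are fewer than $n/2$ alarms. Since $h-1<k/n$ and $K\le k/2$, the final counter is then less than $k$.

If $\mathcal E$ also holds, the real output is $(k-1)$-generic, so its error exceeds $\varepsilon$ by Lemma 4.3. This has probability at least $3/4-1/64>1/2$. By averaging, some fixed choice of $u_1,\dots,u_k$ defeats the algorithm. ∎

For Remark 3.4, take $N=(\varepsilon/\delta)^2$, so that $b=\delta$, and let the general oracle return $G_a$ without the correction. There are then no alarms. Apart from $N\ge1$, the value of $N$ was used only to count them.

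### 4.1 Bounding the influence of the hidden directions

First-order optimality of $c^j$ gives
$$\langle v_j,\tilde x-Uc\rangle+\Gamma(c)\ \ge\ W_j(x)\qquad\text{for all }c\in\mathcal C_j.\tag{2}$$

**Proof** (of Lemma 4.3). Since $\|\tilde y-Uc\|\ge\langle v_k,\tilde y-Uc\rangle$, inequality (2) gives $W_k(y)\ge W_k(x)+\langle\bar v_k,y-x\rangle$ for all $y$. So $W_k$ is convex, with subgradient $\bar v_k$. As $\theta$ and $\kappa(\theta)$ lie in $[0,1]$, the function $f$ is convex and $G_k\in\partial f(x)$. Also $\|G_k\|\le\lambda+M\le2M\le1$.

Let $x^\circ=k^{-1/2}\sum_iu_i\in\mathcal X$. Then $P(x^\circ)<0$, so $f(x^\circ)=MW_k(x^\circ)$. The vector $c=(k^{-1/2},\dots,k^{-1/2})$ has toll
$$t\sqrt{h/k}\,\lceil k/h\rceil\le2t\sqrt{k/h}\le2t\sqrt\nu.$$
Hence $f(x^*)\le\varepsilon+2Mt\sqrt\nu\le3\varepsilon$.

Now let $x$ be $(k-1)$-generic, and suppose $f(x)\le4\varepsilon$. Taking $\theta=0$ shows $M\rho_k\le4\varepsilon$. Since $M\ge26\lambda t$, we get $\lambda|\langle u_k,x\rangle|\le\lambda t\rho_k<\varepsilon$. Taking $\theta=1$ and $i=k$ now gives $f(x)\ge P(x)>4\varepsilon$, a contradiction. ∎

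**Proof** (of Lemma 4.4). Let
$$D=\sum_{l>j}\frac{2(W_{l-1}-W_l)}{\rho_l},\qquad\text{so that}\qquad S_k-S_j=16M^2D.$$
Write $\tilde x-Uc^j=rv_j$. Then $r\ge\rho_j$ and $W_j=r+\Gamma(c^j)$. Apply (2) with index $k$ at $c=c^j$:
$$W_j-W_k\ \ge\ r\,(1-\langle v_k,v_j\rangle)\ \ge\ \frac{\rho_j}2\|v_k-v_j\|^2.$$
Since $\rho_l\le\rho_j$ for $l>j$, this gives $\|v_k-v_j\|\le\sqrt D$.

If $P\le0$, then $\theta_j=\theta_k=0$. Otherwise we use that $y\mapsto e^y-\frac12$, clipped to $[0,1]$, is $\frac32$-Lipschitz:
$$|\theta_k-\theta_j|\le\frac32\ln\frac{W_j}{W_k}\le\frac32\sum_{l>j}\frac{W_{l-1}-W_l}{W_l}\le D.$$
Thus $|\theta_k-\theta_j|\le\min\{1,D\}\le\sqrt D$. Finally, $\kappa$ is $\frac32$-Lipschitz on $[0,1]$ and $\lambda\le M$, so
$$\|G_k-G_j\|\le\Big(\lambda+\frac32M\Big)|\theta_k-\theta_j|+M\|v_k-v_j\|\le4M\sqrt D.\qquad∎$$

**Proof** (of Lemma 4.5). Split $c=c^k$ as $c'+c''$, where $c'$ holds the first $J$ coordinates. Then $c'\in\mathcal C_J$. With $Z=\langle Uc'',\tilde x\rangle$,
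$$\|\tilde x-Uc'\|^2-\|\tilde x-Uc\|^2=2Z-\|c''\|^2.$$
Both norms on the left are at least $\rho_k$. Therefore
$$W_J-W_k\ \le\ \frac{\max\{0,\,2Z-\|c''\|^2\}}{2\rho_k}-\Gamma(c'').\tag{3}$$

*(b)* First suppose that $h$ divides $J$. Within any block after $J$, the partial sums of $\langle u_i,x\rangle$ are at most $t\sqrt h\,\rho_k$. The coefficients $c_i$ are non-negative and non-increasing. By summation by parts, the block contributes to $Z$ at most $t\sqrt h\,\rho_k$ times its first coefficient. So $Z\le\rho_k\Gamma(c'')$, and (3) gives $W_J=W_k$. Hence $S_J=S_k$.

For general $J$, apply this at the least multiple of $h$ that is at least $J$. That multiple is at most $J+h-1$.

*(a)* If $h=1$, this follows from (b). Otherwise $k>n$, so $\nu=n$. Put $c_{k+1}=0$. Summation by parts and genericity give
$$Z\le t\rho_k\sum_{i>J}(c_i-c_{i+1})\sqrt{i-J}=t\rho_k\sum_{i>J}c_i\big(\sqrt{i-J}-\sqrt{i-J-1}\big).$$
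We have $(\sqrt m-\sqrt{m-1})^2\le1/m$ and $\sum_{m\le k}1/m\le\ell$. By Cauchy–Schwarz, $Z\le t\rho_k\sqrt\ell\,\|c''\|$.

It follows that $2Z-\|c''\|^2\le t^2\ell\rho_k^2$, so (3) gives $W_J-W_k\le t^2\ell\rho_k/2$. Using Claim 4.1,
$$S_k-S_J\le\frac{32M^2(W_J-W_k)}{\rho_k}\le16M^2t^2\ell\le\frac{16\varepsilon^2\ell}n\le b^2.$$

*(c)* If $i(x)\le J+1$, the restriction changes neither $P$ nor $i(x)$. Otherwise the term with index $i(x)\ge J+2$ is at least the term with index $J+1$. Both inner products have magnitude at most $t\rho_k$, so $\varepsilon/k\le2\lambda t\rho_k$. Then, for every $l$,
$$P\le6\varepsilon+\lambda t\rho_k\le13k\lambda t\rho_k\le M\rho_k/2\le MW_l/2.$$
So every $\theta_l$ is zero. Restricting the maximum can only lower $P$, so $G_l=M\bar v_l$ with or without the restriction. ∎

## 5 Proof of the upper bound

Let $F(x)=\mathbb Ef(x+\sigma\xi)$ with $\xi\sim N(0,I)$. This function is convex and differentiable. Since $\sigma\sqrt d=R/\sqrt T$, we have $f\le F\le f+R/\sqrt T$. Writing $\Delta(x)=F(x)-F(x^*)$, it follows that
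$$0\le f(x)-f(x^*)\le\Delta(x)+R/\sqrt T\qquad\text{for }x\in\mathcal X.\tag{4}$$
Primes denote values at the end of a round. We use one lemma, proved after the theorem.

**Lemma 5.1.** *In every round, $\sum_{i=1}^m\langle\nabla F(q(y_i)),y_i-x^*\rangle\ge s'\Delta(z')-s\Delta(z)$.*

**Proof** (of Theorem 3.2). Every executed step has $\|a_i\|\le1$. Indeed $a_1=0$. For $i\ge2$ we have $2\le n\le\tau s$ and $\|y_i-w\|\le R\sqrt\tau$, so $\|q(y_i)-q(w)\|\le R\tau^{3/2}=\sigma$.

The oracle cannot look ahead, so $\xi_i$ is independent of the history that determines $y_i$ and whether step $i$ is executed. Also $f$ is differentiable almost everywhere. By Lemma 2.2, given that history,
$$\mathbb E\,\tilde g_i=\nabla F(q(y_i)),\qquad\mathbb E\|\tilde g_i\|^2\le2e.\tag{5}$$

The midpoint update satisfies
$$\|w'-x^*\|^2=\tfrac12\|w-x^*\|^2+\tfrac12\|y_{m+1}-x^*\|^2-\tfrac14\|y_{m+1}-w\|^2.$$
Projection is non-expansive, so expanding the $m$ steps gives
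$$\|w'-x^*\|^2\le\|w-x^*\|^2-\eta\sum_{i=1}^m\langle\tilde g_i,y_i-x^*\rangle+\frac{\eta^2}2\sum_{i=1}^m\|\tilde g_i\|^2-\frac14\|y_{m+1}-w\|^2.$$
Let $V$ be the sum of $\|y_{m+1}-w\|^2$ over all rounds. Exactly $T$ steps are executed in total. Sum over the rounds, take expectations using (5), and apply Lemma 5.1. For the output $z$,
$$\eta T\,\mathbb E\Delta(z)+\tfrac14\mathbb EV\le R^2+e\eta^2T=(1+e)R^2.$$
By (4),
$$R\sqrt T\;\mathbb E[f(z)-f(x^*)]+\tfrac14\mathbb EV\le(2+e)R^2\le5R^2.$$
This gives the error bound, and also $\mathbb EV\le20R^2$.

Call a round *interrupted* if $m<n$. Such a round adds more than $R^2\tau$ to $V$, so there are at most $20/\tau$ of them in expectation. Each wastes at most $\tau T$ calls. The expected number of calls is therefore at most $21T$.

Every uninterrupted round except possibly the last increases $s$ by $\max\{1,\lfloor\tau s\rfloor\}\ge(1+\tau s)/3$. It thus multiplies $1+\tau s$ by at least $1+\tau/3$, so there are $O(\tau^{-1}\log T)$ such rounds. Finally, every round executes a step, so there are at most $T$ rounds. ∎

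**Proof** (of Lemma 5.1). Let $q_i=q(y_i)$. Then $y_i-x^*=(q_i-x^*)+\frac sn(q_i-z)$. By convexity,
$$\langle\nabla F(q_i),y_i-x^*\rangle\ge\frac{s+n}n\Delta(q_i)-\frac sn\Delta(z).$$
The sum over $i\le m$ is therefore at least
$$\Big[\frac{s+n}n\sum_{i=1}^m\Delta(q_i)+s\Big(1-\frac mn\Big)\Delta(z)\Big]-s\Delta(z).$$
The weights in the bracket are non-negative and sum to $s+m=s'$. The corresponding weighted sum of points is $sz+\sum_iy_i=s'z'$. By Jensen's inequality, the bracket is at least $s'\Delta(z')$. ∎

## References

[1] V. Abronin, A. Gasnikov, D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.

[2] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

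[4] E. Balkanski, Y. Singer. Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. Preprint, 2018.

[5] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[6] S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.

[7] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[8] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

[9] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[10] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.

[11] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

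[12] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[13] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.

[14] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[15] N. Harvey, C. Liaw, S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

[16] E. Hazan, S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

[17] A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. *COLT*, 2024.

[18] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. Preprint, 2012.

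[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[20] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.*, 2015.

[22] Z. Nie, A. Shyam, B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.

[23] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[24] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

## A Proof of Claim 4.1 and Lemma 4.2

**Proof** (of Claim 4.1). We have $M=6\varepsilon\sqrt k+156\,\varepsilon k^{3/2}t$. The first two terms in $\Phi$ give $\varepsilon\sqrt k\le\sqrt{c_0}$ and $\varepsilon k^{3/2}t\le\sqrt{32}\,c_0^{3/2}$. So $M\le\frac12$ for small $c_0$.

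Let $y=t^2k^{3/2}\sqrt\nu$. The third term in $\Phi$ leaves two cases.

- If $k\le2c_0\sqrt d/\ell$, then $y\le t^2k^2\le128c_0^2$.
- If $k\le2c_0(d^2/N)^{1/3}/\ell$, then $\nu\le n\le17\ell N$ gives $y\le32\sqrt{17}\,(2c_0)^{3/2}$.

In either case $y\le1/400$ for small $c_0$. Since $1\le\nu\le k$, we have $kt^2\le t^2k\nu\le y\le1$. Finally,
$$Mt\sqrt\nu/\varepsilon=6t\sqrt{k\nu}+156y\le6\sqrt y+156y\le1.\qquad∎$$

**Proof** (of Lemma 4.2). Let $y$ be the component of $x$ orthogonal to $u_1,\dots,u_J$. For $J\le i<j\le k$, the vector $(u_{i+1}+\dots+u_j)/\sqrt{j-i}$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least $d/2$. By Lemma 2.1, all these vectors have inner product with $y$ of magnitude at most $t\|y\|/2$, except with probability
$$2k^2e^{-dt^2/16}\le\tfrac12d^2e^{-2\ell}=\frac1{128T^2}.$$
On this event, the case $j=i+1$ gives $\rho_k^2\ge(1-kt^2/4)\|y\|^2\ge\|y\|^2/4$. So $t\|y\|/2\le t\rho_k$, and $x$ is $J$-generic. ∎

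## B Proof of Corollary 3.3

The reductions between the convex and strongly convex cases are standard; see [6, 13, 16].

**Lower bound for (a).** Put $\varepsilon=C/\sqrt T$. If $\varepsilon>1$, then $T<C^2$ and both claims are trivial. Otherwise apply Theorem 3.1, noting that $N\le C\,T^{(2-\gamma)/(2+\gamma)}$.

If $d\ge T^{4/(2+\gamma)}$, then $d^2/N\ge dT/C$, so $\Phi\ge\min\{T,(dT)^{1/3}\}/C^2$. If $\gamma=2$ and $d\le T$, then $N\le C$, so $\Phi\ge d^{2/3}/C^2$.

**Lower bound for (b).** The rescaling $f\mapsto rf(\cdot/r)$ preserves gradients and noise. It divides $\mu$ by $r$ and multiplies errors by $r$. We may therefore take $\mu=1/(2\sqrt T)$.

Let $H$ be the Huber function [14], equal to $\|x\|^2/2$ on the unit ball and to $\|x\|-1/2$ outside it. Given any $f$, the function $\frac12(f+H/\sqrt T)$ is $1$-Lipschitz, and it is $\mu$-strongly convex on the unit ball. An oracle for $f$ yields one for this function in the same class. Error $C/(\mu T)$ for it implies error at most $(4C+\frac12)/\sqrt T\le5C/\sqrt T$ for $f$. Now apply (a).

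**Upper bounds.** For (a), use Theorem 3.2 with $x_0=0$ and $R=1$.

For (b), strong convexity gives $\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*)$ on $\mathcal X$, and hence $\|x_0-x^*\|\le2/\mu$. Run Algorithm 1 in stages $j=0,1,\dots$, each starting from the previous output, with
$$R_j^2=\frac4{\mu^22^j},\qquad T_j=100\cdot2^j.$$
By induction, stage $j$ ends with expected error at most $5R_j/\sqrt{T_j}=100/(\mu T_j)$. Its expected squared distance to $x^*$ is then at most $200/(\mu^2T_j)=R_{j+1}^2$, as the next stage requires.

Stop after the first stage with $T_j\ge T$. The bounds on calls and rounds sum geometrically.

In both cases, halt the algorithm if it would exceed eight times the bound on its expected calls or rounds. By Markov's inequality, with probability at least $5/8$ it is not halted and its error is at most eight times the bound on its expected error. ∎
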